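# Average Linkage Needs Nearly Quadratically Many Triplets to Approximate a Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparison-based hierarchical clustering, a dendrogram on $n$ objects is built from statements such as: *object $i$ is closer to $j$ than to $l$.* Mandal, Perrot and Ghoshdastidar introduced a revenue function for this task. They proved that exhaustive maximisation approximates a latent hierarchy from $O(n^2\log n/\epsilon^2)$ random triplets. For practical use they proposed average linkage on additive similarities (AddS3-AL, and AddS4-AL for quadruplets), and asked whether it has any approximation guarantee.

We answer this question and show how far their sample bound can be improved for this algorithm. In the worst case, both algorithms have approximation ratio $\Theta(1/n)$. In the latent model, AddS3-AL attains a $(1-\epsilon)$-approximation from $O(n^2\log n/\epsilon^2)$ triplets. Our main result is that the exponent 2 cannot be lowered for any latent hierarchy, although other algorithms need only linearly many triplets. Given between $\omega(n)$ and $n^{2-\gamma}$ noiseless triplets, AddS3-AL with random tie-breaking obtains at most a fraction $16/17+o(1)$ of the optimal revenue, and this constant is sharp. On a balanced tree it earns only the revenue of the root split. On a caterpillar it earns a vanishing fraction of the optimum.

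## 1 Introduction

Data from psychophysics and crowdsourcing often consist of relative judgements rather than features or similarity scores. Two forms are common.

**Triplet** $(i,j,l)$: object $i$ is more similar to $j$ than to $l$.

**Quadruplet** $(i,j,k,l)$: the pair $i,j$ is more similar than the pair $k,l$.

A simple way to cluster such data is to score each pair by the number of comparisons it wins minus the number it loses, and then run average linkage. These scores are the additive similarities AddS3 and AddS4 of Perrot et al. (2020). Mandal et al. (2023) gave the procedure an objective. They defined comparison-based revenues, and showed that these equal the revenue of Moseley and Wang (2017) for the additive similarities.

**Motivation and contributions.** The recovery theorem of Mandal et al. concerns the exact maximiser of the revenue. For AddS3-AL and AddS4-AL, they note that the revenue is non-negative and leave approximation guarantees open. They also ask whether their $O(n^2\log n)$ sample bound is necessary.

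For unrestricted algorithms it is not (see Section 2). Their experiments suggest, however, that $n^2$ is a real barrier for AddS3-AL. When the number of triplets in their planted model drops from $n^2$ to $n^2/8$, its agreement with the ground truth falls from 0.68 to 0.40. That of an embedding method only falls from 0.87 to 0.84.

Section 4 shows that the worst-case ratio of both algorithms is $\Theta(1/n)$. Section 5 treats the latent model. We first prove that AddS3-AL satisfies the guarantee previously known for exhaustive search. We then prove our main result: $n^{2-\gamma}$ triplets do not suffice, for any $\gamma>0$ and any latent hierarchy. Hence, for every sufficiently small fixed $\epsilon$, the sample complexity of AddS3-AL is $n^{2\pm o(1)}$.

## 2 Related Work

Emamjomeh-Zadeh and Kempe (2018) show that exact recovery of a hierarchy requires $\Omega(n^3)$ passive triplets. Approximate recovery is much cheaper. Avdiukhin et al. (2023) prove that hierarchies have Natarajan dimension $n-2$. So $O(n\log(1/\epsilon)/\epsilon)$ random labelled triples suffice to predict all but an $\epsilon$-fraction of the others, and a consistent tree can be found in polynomial time (Aho et al., 1981). By Lemma 6 below, this gives a $(1-O(\epsilon))$-approximation of the revenue. Arvanitakis et al. (2026) obtain polynomial-time approximate recovery from linearly many noisy quartets. Our lower bound therefore separates AddS3-AL from known efficient methods by a factor $n^{1-o(1)}$.

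For non-negative similarities, average linkage is a $1/3$-approximation of the revenue (Moseley and Wang, 2017), and this is tight (Charikar et al., 2019). Cohen-Addad et al. (2019) prove that it is optimal on ultrametric inputs and give bad instances for Dasgupta's cost. Additive similarities sum to zero, so the $1/3$ guarantee does not apply. Our worst-case analysis refines the merge-by-merge accounting of Moseley and Wang. Our worst-case example borrows the misleading perfect matching of Balcan et al. (2014).

In planted models, Ghoshdastidar et al. (2019) prove a lower bound for single linkage and recovery guarantees for two quadruplet versions of average linkage. One of these must be started from pure clusters. Dreveton et al. (2023) similarly apply average linkage to communities found by another method. Our main theorem concerns the early merges that such initialisations bypass. We know of no earlier lower bound specific to AddS3-AL.

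## 3 Preliminaries

A hierarchy $H$ is a rooted binary tree with leaf set $[n]$. We identify a node with its set of leaves and write $|H(i\vee j)|$ for the size of the smallest node containing $i$ and $j$. We write $ij|l\in H$ if some node contains $i,j$ but not $l$, and call $\{i,j\}$ the *cherry* of this triple. A *caterpillar* is a hierarchy in which every internal node has a leaf as a child.

### 3.1 Comparison Revenues and Average Linkage

For sets $\mathcal T$ of triplets and $\mathcal Q$ of quadruplets, let

$$Trev(H,\mathcal T)=\sum_{(i,j,l)\in\mathcal T}\big(|H(i\vee l)|-|H(i\vee j)|\big),$$

$$Qrev(H,\mathcal Q)=\sum_{(i,j,k,l)\in\mathcal Q}\big(|H(k\vee l)|-|H(i\vee j)|\big).$$

For a symmetric similarity matrix $W$, let

$$Drev(H,W)=\sum_{i<j}W_{ij}\big(n-|H(i\vee j)|\big)=\sum_{ij|l\in H}W_{ij}.$$

In AddS3, each triplet $(i,j,l)$ adds 1 to the pair $\{i,j\}$ and subtracts 1 from $\{i,l\}$. In AddS4, each quadruplet $(i,j,k,l)$ adds 1 to $\{i,j\}$ and subtracts 1 from $\{k,l\}$. Then $Trev(H,\mathcal T)=Drev(H,s^{AddS3})$ and $Qrev(H,\mathcal Q)=Drev(H,s^{AddS4})$ (Mandal et al., 2023, Theorem 1). Both matrices satisfy $\sum_{i<j}W_{ij}=0$, and for such matrices

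$$3\,Drev(H,W)=\sum_{ij|l\in H}(2W_{ij}-W_{il}-W_{jl}).\tag{1}$$

For disjoint sets $A,B$, let $W(A,B)$ be the mean of $W$ over $A\times B$. Average linkage starts from singletons and repeatedly merges two clusters that maximise $W(A,B)$. AddS3-AL and AddS4-AL apply it to the two additive similarities. We denote the output by $\widehat H$.

### 3.2 The Latent Model

Let $H_0$ be a hierarchy and let $\mathcal T_0=\{(i,j,l),(j,i,l): ij|l\in H_0\}$. Each triple of $H_0$ is *observed* independently with probability $p$, in which case both of its triplets are put in $\mathcal T$. Thus $\mathbb E|\mathcal T|\sim pn^3/3$. An observed triple $ij|l$ adds 2 to the similarity of its cherry and subtracts 1 from each of its *negative pairs* $\{i,l\}$ and $\{j,l\}$.

The tree $H_0$ maximises $Trev(\cdot,\mathcal T_0)$ (Mandal et al., 2023, Proposition 2). We write

$$OPT=Trev(H_0,\mathcal T_0),\qquad \rho=Trev(\widehat H,\mathcal T_0)/OPT.$$

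## 4 Worst-case Approximation by Average Linkage

We first consider arbitrary sets of comparisons.

**Theorem 1.** *For every $\mathcal T$ and every tie-breaking rule, AddS3-AL satisfies*

$$Trev(\widehat H,\mathcal T)\ge\frac{2}{3n}\max_H Trev(H,\mathcal T).$$

*For even $n$, there are $n$ points in Euclidean space whose full set of triplets satisfies, under every tie-breaking rule,*

$$0<Trev(\widehat H,\mathcal T)\le\frac{6+o(1)}{n}\max_H Trev(H,\mathcal T).$$

*Both statements also hold for AddS4-AL and $Qrev$.*

*Proof idea (details in appendix).* Each merge averages some entries of the similarity matrix. The $\ell_1$ change is at most three times the revenue that (1) attributes to this merge. After all merges we reach a matrix for which $\widehat H$ is optimal, which gives the guarantee. For the example, place the objects on a cycle but make antipodal objects the most similar. Merging the antipodal pairs erases all other structure. ∎

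## 5 Recovering a Latent Hierarchy by Average Linkage

In the latent model, AddS3-AL succeeds at the sampling rate that Mandal et al. (2023, Theorem 3) require for exhaustive search.

**Theorem 2.** *Let $\alpha>0$, $0<\epsilon<1$ and $n\ge16$. If $p\ge2^{12}(\alpha+2)\log n/(n\epsilon^2)$, then with probability at least $1-n^{-\alpha}$, AddS3-AL satisfies $\rho\ge1-\epsilon$ under every tie-breaking rule.*

*Proof idea (details in appendix).* Suppose every similarity is within $\delta$ of its mean. The means satisfy the ultrametric inequality. Hence all pairs in a cluster formed at similarity $\tau$ have mean at least $\tau-\delta$, however many merges came before. Averaging preserves the total similarity, so this one-sided bound controls the $\ell_1$ error. ∎

### 5.1 Failure with Fewer Triplets

Theorem 2 uses entrywise concentration, which fails for sparse samples. One might still hope that averaging over growing clusters compensates for this. Our main result shows that it does not.

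**Theorem 3.** *Fix $\gamma>0$. Suppose that $pn^2\to\infty$ and $p\le n^{-1-\gamma}$, and that AddS3-AL breaks ties uniformly at random.*

*(a) For every sequence of latent hierarchies and every $\xi>0$, we have $\mathbb P(\rho>16/17+\xi)\to0$.*

*(b) If $H_0$ is a caterpillar, then $\rho\to0$ in probability.*

*(c) If the root of $H_0$ splits $[n]$ into equal halves, then $Trev(\widehat H,\mathcal T_0)/n^4\to1/6$ in probability. In particular, $\rho\to7/8$ for the complete binary tree, and $\rho\to16/17$ if both halves are caterpillars.*

The value $n^4/6$ in (c) is asymptotically the expected revenue of a tree with the correct root split and uniformly random trees below it. In (b), the algorithm has asymptotically no advantage over a random tree.

*Proof idea (details in appendix).* We first show that the algorithm proceeds in rounds. For $k=1,2,4,\dots$, almost all objects lie in clusters of size $k$, which are then paired up. A typical merge is decided by only $O(1/\gamma)$ observed triples, however large the constant $k$ is. So the evidence behind a merge does not grow with the clusters.

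Next, we insert that many triples between two clusters without changing the earlier merges. This shows that, within each of at most two classes, clusters are paired with a partly uniform component whose weight does not depend on $k$. Each round therefore reduces a variance that measures how much the clusters differ in composition. After a bounded number of rounds, clusters in the same class have nearly the same composition. No tree built on top of them can then earn revenue within a class. ∎

Theorem 3 leaves out samples of size $O(n)$. There, a constant fraction of the objects is never observed, and we obtain a statement for all smaller sample sizes.

**Corollary 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\gamma>0$ and all sufficiently large $n$, every $H_0$ and every $p\le n^{-1-\gamma}$ give $\mathbb E\rho\le1-\epsilon_0$ for AddS3-AL with uniform tie-breaking.*

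**Remark.** The failure is caused by the linkage step. Each observed triple contributes at most $2n$ in absolute value to $Trev(H,\mathcal T)$, and there are at most $(2n)^n$ hierarchies. If $pn^2/\log n\to\infty$, Bernstein's inequality and a union bound give, with probability tending to one,

$$\max_H\big|Trev(H,\mathcal T)-p\,Trev(H,\mathcal T_0)\big|=o(pn^4).$$

So the exact maximiser, which sees the same AddS3 matrix, attains $(1-o(1))OPT$. In this range, the ratios in Theorem 3 also hold for the observed revenue $Trev(\cdot,\mathcal T)$.

## 6 Conclusion

We determined the order of the worst-case approximation ratio of AddS3-AL and AddS4-AL. We also showed that AddS3-AL has sample complexity $n^{2\pm o(1)}$ in the latent model. For this algorithm, the bound of Mandal et al. thus holds and has the optimal exponent.

Our lower bound is asymptotic and assumes uniform tie-breaking. Three questions remain open.

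1. What is the $n^{o(1)}$ factor, and do $O(n^2)$ triplets suffice for fixed $\epsilon$?
2. Does Theorem 3 hold when ties are broken by the indices of randomly ordered objects?
3. Does AddS4-AL face the same barrier?

## References

A. V. Aho, Y. Sagiv, T. G. Szymanski, and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.*, 10(3):405–421, 1981.

D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.

D. Avdiukhin, G. Yaroslavtsev, D. Vainstein, O. Fischer, S. Das, and F. Mirza. Tree learning: Optimal sample complexity and algorithms. *AAAI*, 2023. arXiv:2302.04492.

M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *JMLR*, 15, 2014.

M. Charikar, V. Chatziafratis, and R. Niazadeh. Hierarchical clustering better than average-linkage. *SODA*, 2019.

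V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, and C. Mathieu. Hierarchical clustering: Objective functions and algorithms. *J. ACM*, 66(4), 2019.

S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

M. Dreveton, D. Kuroda, M. Grossglauser, and P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833, 2023.

E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. *SODA*, 2018.

D. Ghoshdastidar, M. Perrot, and U. von Luxburg. Foundations of comparison-based hierarchical clustering. *NeurIPS*, 2019.

A. Mandal, M. Perrot, and D. Ghoshdastidar. A revenue function for comparison-based hierarchical clustering. *TMLR*, 2023. arXiv:2211.16459.

B. Moseley and J. Wang. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. *NeurIPS*, 2017.

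M. Perrot, P. Esser, and D. Ghoshdastidar. Near-optimal comparison based clustering. *NeurIPS*, 2020.

## A Two Basic Lemmas

The first lemma is standard.

**Lemma 5.** *Run average linkage on $W$, and put $U_{ij}=W(A,B)$, where $A,B$ is the merge that joins $i$ and $j$. Then the merge similarities are non-increasing, $\sum_{i<j}U_{ij}=\sum_{i<j}W_{ij}$, and for every $H$,*

$$Drev(H,U)\le Drev(\widehat H,U)=Drev(\widehat H,W).$$

*Proof.* The value $W(A\cup B,C)$ is a weighted mean of $W(A,C)$ and $W(B,C)$, which gives monotonicity. The equalities hold because $U$ averages $W$ over blocks on which $|\widehat H(i\vee j)|$ is constant. By monotonicity, the cherry chosen by $\widehat H$ has the largest value of $U$ in every triple. This gives the inequality. ∎

Put $u_{ij}=|H_0(i\vee j)|$ and $\kappa_{ij}=1-u_{ij}/n$, including for $i=j$. If $H$ resolves the three-element set $e$ as $ij|l$, let

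$$d_H(e)=2\kappa_{ij}-\kappa_{il}-\kappa_{jl}.$$

We use the identity $\sum_{i<j}|H(i\vee j)|=(n^3-n)/3$, valid for every hierarchy on $n$ objects (Dasgupta, 2016, Theorem 3). As computed by Mandal et al., the AddS3 matrix of $\mathcal T_0$ is

$$s^0_{ij}=2(n-u_{ij})-(u_{ij}-2)=3n\kappa_{ij}-(n-2).\tag{2}$$

The case $L=[n]$ of part (ii) below is also essentially theirs.

**Lemma 6.**

*(i) $Trev(H,\mathcal T_0)=n\sum_e d_H(e)$. Moreover, $|d_H(e)|\le2$ and $0\le d_{H_0}(e)-d_H(e)\le3$. The values of $d_H(e)$ for the three resolutions of $e$ sum to zero.*

*(ii) For $L\subseteq[n]$, we have $n\sum_{e\subseteq L}d_{H_0}(e)\ge(|L|^4-8|L|^3)/12$. Hence $n^4/24\le OPT\le n^4/3$ for $n\ge16$.*

*(iii) There are vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=\kappa_{ij}\in[0,1]$. Their mean $\phi_L$ over a non-empty set $L$ satisfies $\|\phi_L\|^2\le1-2|L|/(3n)$.*

*Proof.* Part (i) follows from (1) and (2), since the cherry of $H_0$ has the largest $\kappa$ in every triple.

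For (ii), first take $L=[n]$. A node with children of sizes $x,y$ contributes

$$xy(x+y)^2\ge\tfrac14\big((x+y)^4-x^4-y^4\big)$$

to $\sum_{i<j}u_{ij}^2$. By telescoping, this sum is at least $(n^4-n)/4$. Therefore

$$OPT=3\sum_{i<j}u_{ij}^2-(2n+2)\frac{n^3-n}{3}\ge\frac{n^4-8n^3}{12}.$$

For $e=ij|l\in H_0$, we have $n\,d_{H_0}(e)=2(u_{il}-u_{ij})$. This can only decrease when the tree is restricted to $L$, which gives the general case. The upper bound on $OPT$ follows from (i).

For (iii), give $\phi_i$ one coordinate for each non-root node $C$ of $H_0$, equal to $\mathbb I_{i\in C}\sqrt{(|\mathrm{parent}(C)|-|C|)/n}$. The inner products telescope to $\kappa_{ij}$. Dasgupta's identity for the restricted tree gives $\sum_{i,j\in L}u_{ij}\ge2|L|^3/3$, and the norm bound follows. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $W$ be any similarity matrix with zero sum. After $t$ merges, let $W^t$ equal $U$ inside the current clusters, and $W(A,B)$ between current clusters $A$ and $B$. Then $W^0=W$ and $W^{n-1}=U$.

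Merging $A$ and $B$ only changes entries between $A\cup B$ and another cluster $C$. The sum of the absolute changes for this $C$ is

$$\frac{2|A||B||C|}{|A|+|B|}\,\big|W(A,C)-W(B,C)\big|\le|A||B||C|\,\big(2W(A,B)-W(A,C)-W(B,C)\big),$$

because $W(A,B)$ is maximal. Summing over $C$ and over all merges, (1) gives

$$\sum_{i<j}|W_{ij}-U_{ij}|\le3\,Drev(\widehat H,W).$$

Since $W-U$ has zero sum, its positive entries account for half of the left side. By Lemma 5, every $H$ satisfies

$$Drev(H,W)=Drev(H,U)+Drev(H,W-U)\le\Big(1+\tfrac32(n-2)\Big)Drev(\widehat H,W).$$

This proves the guarantee for both algorithms.

For the example, put the objects on a cycle of length $n$. Give antipodal pairs distance 1, and give pairs at cyclic distance $x<n/2$ distance $1+\zeta x$. For small $\zeta>0$, this perturbation of a regular simplex is Euclidean. Take all strict comparisons.

Seen from one object, another at cyclic distance $x<n/2$ beats $2(n/2-1-x)$ objects and loses to $2(x-1)+1$. So its AddS3 similarity is $2(n-4x-1)$. Antipodal pairs have similarity $2(n-2)$. The same count over pairs gives $s^{AddS4}=(n/4)s^{AddS3}$, so it suffices to treat triplets.

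An antipodal pair has mean similarity $-2$ to every other object. Average linkage therefore merges all antipodal pairs first, and all later merges have similarity $-2$. Its revenue is

$$-2\binom n3+(2n-2)\,\frac n2\,(n-2)=\tfrac23n(n-1)(n-2).$$

Now split the cycle into two arcs of $n/2$ objects and put a uniformly random hierarchy on each. There are $\frac n2(\frac n2-1)$ pairs within the arcs, and their mean similarity is $(2n-14)/3$. Each is the cherry of $(2n-2)/3$ triples in expectation. The expected revenue is thus $(1+o(1))n^4/9$, which proves the claim. ∎

*Proof of Theorem 2.* Let $s$ be the observed AddS3 matrix, and let $V=\mathbb Es=ps^0$. Each $s_{ij}-V_{ij}$ is a sum of independent centred terms bounded by 2, with total variance at most $4pn$. As in Mandal et al., Bernstein's inequality and a union bound show that, with probability at least $1-n^{-\alpha}$,

$$\max_{i<j}|s_{ij}-V_{ij}|\le\delta:=4\sqrt{(\alpha+2)pn\log n}.$$

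We claim that all pairs in a cluster formed at similarity $\tau$ have $V_{ij}\ge\tau-\delta$. Suppose the cluster is formed from $A$ and $B$. The claim holds within $A$ and within $B$, by induction and monotonicity. It holds for at least one pair in $A\times B$, since $V(A,B)\ge\tau-\delta$. The inequality $V_{ij}\ge\min(V_{il},V_{jl})$, which follows from (2), extends it to all pairs.

Let $U$ be the matrix of Lemma 5 for $s$. The numbers $D_{ij}=V_{ij}-U_{ij}+\delta$ are non-negative and sum to $\delta\binom n2$. The tree $\widehat H$ is optimal for $U$, and a constant matrix gives all trees the same revenue. Hence

$$Drev(H_0,V)-Drev(\widehat H,V)\le Drev(H_0,D)-Drev(\widehat H,D)\le\delta n^3/2.$$

Dividing by $p$, the loss in $Trev(\cdot,\mathcal T_0)$ is at most $\epsilon n^4/32\le\epsilon\,OPT$. ∎

## C Proof of Theorem 3 and Corollary 4

Let $\omega$ be the set of observed triples and $s=s(\omega)$ its AddS3 matrix. A triple *joins* two disjoint sets if its cherry has one object in each. Only joining triples add to the total similarity between two sets, and each adds at most 2.

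We use the standard insertion identity for independent sampling. For a fixed set $F$ of triples of $H_0$ and any property $\mathcal E$,

$$\mathbb P\big(F\subseteq\omega,\ \omega\text{ has }\mathcal E\big)=p^{|F|}\,\mathbb P\big(\omega\cup F\text{ has }\mathcal E\big).\tag{3}$$

### C.1 Clocks and Rounds

We realise the tie-breaking by exponential clocks, as is usual for random greedy algorithms. For every rational *level* $\tau$ and every pair of objects, take an independent rate-one Poisson clock on $[0,\infty)$. The clocks are independent of $\omega$. Order the *instants* $(\tau,t)$ by decreasing $\tau$ and then by increasing $t$.

In the run on a rational matrix $W$, two current clusters $A,B$ merge at $(\tau,t)$ if $W(A,B)=\tau$ and the level-$\tau$ clock of $\{\min A,\min B\}$ rings at time $t$. No pair of clusters ever has similarity above the current level, and distinct pairs use distinct clocks. By memorylessness, this is average linkage with uniform tie-breaking.

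Let $\mathcal P_z(W)$ be the partition at instant $z$, and write $\mathcal P_z=\mathcal P_z(s)$. Since each tied pair merges at rate one, every deterministic symmetric function $g\ge0$ satisfies

$$\mathbb E\sum_{\substack{\{A,B\}\text{ merged at}\\(\tau,t),\ t\le T}}g(A,B)=\int_0^T\mathbb E\sum_{\substack{\{A,B\}\subseteq\mathcal P_{(\tau,t)}\\ s(A,B)=\tau}}g(A,B)\,dt.\tag{4}$$

We compare runs on different matrices using the same clocks.

**Lemma 7.** *Suppose $W'=W$ on all pairs inside clusters of $\mathcal P_z(W)$. If the two runs first differ at an instant $(\tau,t)$ no later than $z$, then the $W'$-run merges a pair with $W(A,B)<W'(A,B)=\tau$ at that instant. In particular, if $W'\le W$, the runs agree up to $z$.*

*Proof.* Just before the first difference, the partitions agree. A merge of the $W$-run lies inside a cluster of $\mathcal P_z(W)$. It has the same similarity under $W'$, so both runs perform it. The difference is therefore a merge of the $W'$-run alone. For this pair, $W(A,B)$ differs from $\tau$ and cannot exceed it. ∎

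Put $q=pn$, so that $nq\to\infty$ and $q\le n^{-\gamma}$. It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that, for a fixed integer $r\ge1$,

$$nq^r\to\infty,\qquad nq^{r+1}\to\lambda\in[0,\infty).$$

Let $t^*=(nq^r)^{-1/2}$. Then $t^*\to0$ and $t^*nq^r\to\infty$.

Fix a constant $K=2^J$. For $k=1,2,4,\dots,K$, *round $k$* ends at the instant $(2r/k^2,t^*)$. It starts when round $k/2$ ends, and round 1 starts with the algorithm.

A cluster is *regular* if it is a singleton, or if it is formed in some round $k$ from two regular clusters of size $k$. We call a regular cluster of size $k$ a *$k$-block*. Every $k$-block present during round $k$ was already present at its start.

Until Section C.5, constants in $O(\cdot)$ may depend on all fixed parameters.

### C.2 Upper Bound on Merge Rates

Let $\tau_0=2r/K^2$. For a constant $M$, let $\mathcal G$ be the event that every set of $M$ objects contains the cherries of fewer than $\tau_0\binom M2/2$ observed triples. If $M$ is chosen large enough, a union bound gives, for large $n$,

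$$\mathbb P(\mathcal G^c)\le n^M(M^2q)^{\tau_0M(M-1)/4}\le n^{-2r-4}.$$

On $\mathcal G$, for every $W\le s$, all clusters of the $W$-run at levels at least $\tau_0$ have fewer than $M$ objects. Indeed, a larger cluster would have mean internal similarity at least $\tau_0$. So would one of its $M$-element subsets, contradicting $\mathcal G$. Also, on $\mathcal G$ the entries of $s$ are bounded above by a constant.

The clusters depend on the sample. The next lemma shows that this does not increase the number of strongly joined pairs, to leading order.

**Lemma 8.** *Fix sizes $x,y$, an integer $1\le h\le r+2$, and a deterministic instant $z$ of level at least $\tau_0$. The expected number of ordered pairs of clusters in $\mathcal P_z$, of sizes $x$ and $y$, that are joined by at least $h$ observed triples is at most*

$$\frac{n^2}{xy}(xyq)^h+O(nq^h),$$

*uniformly in $z$.*

*Proof.* Consider sequences $F=(i_vj_v|l_v)_{v\le h}$ of distinct triples of $H_0$. Say that $F$ *fits* a partition if all $i_v$ lie in one cluster $A$ of size $x$, and all $j_v$ lie in another cluster $B$ of size $y$. By (3), the expectation is at most

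$$p^h\,\mathbb E\,\#\{F: F\text{ fits }\mathcal P_z(s(\omega\cup F))\}.$$

There are at most $n^{3h}$ sequences, so $\mathcal G^c$ contributes at most $q^h$. Fix the clocks and a sample $\omega$ in $\mathcal G$, and consider a counted sequence $F$.

Let $G$ be the list of negative pairs of the triples in $F\setminus\omega$. For a sublist $G'$, let $s-G'$ be obtained from $s$ by subtracting 1 for each listed pair. The cherries of $F$ lie between distinct clusters of $\mathcal P_z(s(\omega\cup F))$. By Lemma 7, this partition therefore equals $\mathcal P_z(s-G)$.

Start with $G'$ empty. While some unselected pair of $G$ lies inside a cluster of $\mathcal P_z(s-G')$, select the first such pair and add it to $G'$. When this stops, Lemma 7 gives $\mathcal P_z(s-G')=\mathcal P_z(s-G)$. All clusters encountered have fewer than $M$ objects.

If no pair is selected, then $F$ fits $\mathcal P_z(s)$. There are at most $(n/x)(n/y)(xyn)^h$ such sequences, which gives the main term.

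Otherwise, suppose pairs are selected from $w\ge1$ of the triples. There are $O(1)$ possibilities for their positions in $F$ and their order of selection. Fix these, and reveal the selected pairs in order. At each step, the current partition is determined by the pairs already revealed. We count the choices.

- The first pair selected from a triple has at most $nM$ choices.
- A second pair from the same triple shares the object $l_v$, so it has at most $M$ choices.
- The final partition is now known. So is one of $A,B$, since each selected pair contains some $i_v$ or $j_v$. The other has at most $n$ choices.
- Each unrevealed $i_v$ or $j_v$ has at most $M$ choices. Each of the $h-w$ unrevealed objects $l_v$ has at most $n$.

This gives $O(n^{h+1})$ sequences, which contribute $O(nq^h)$. ∎

### C.3 Lower Bound on Merge Rates

Fix $0<\eta\le1/6$. Let $S$ be the smallest node of $H_0$ with more than $(1-\eta)n$ objects. Let $S_1,S_2$ be its children, with $|S_1|\ge|S_2|$. Any two objects in the same $S_c$ form the cherry of at least $\eta n$ triples of $H_0$.

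The *side* of a set $X$ is the smallest $c\in\{1,2\}$ with $|X\cap S_c|\ge|X|/3$, if there is one. The *parts* of a block are its two children, the first being the one that contains its smallest object. A singleton is its own only part. If all parts of a block have a side, its *class* is the side of its first part.

A block without a class has more than a sixth of its objects outside $S$. A block of class 2 has at least a sixth of its objects in $S_2$. So, in any partition,

$$\text{blocks without a class cover at most }6\eta n\text{ objects, and blocks of class 2 at most }6|S_2|.\tag{5}$$

Fix a round $k$, an integer $h\in\{r,r+1\}$ and a time $T>0$, with $T\le t^*$ if $h=r$. Put $\tau=2h/k^2$. Since $\tau<8r/k^2$, all instants $(\tau,t)$ with $t\le T$ belong to round $k$.

Let $\Gamma$ be the set of pairs of objects for which at least one of the following holds:

- the pair is contained in an observed triple;
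- its level-$\tau$ clock rings in $[0,T]$;
- for some earlier round $k'$, its clock at level $2r/k'^2$ rings in $[0,t^*]$.

Then

$$\mathbb E|\Gamma|\le n^2(q+T+Jt^*)/2.\tag{6}$$

Call $\{A,B\}$ *available* if $A$ and $B$ are $k$-blocks of the same class in $\mathcal P_{(\tau,T)}$, and no pair of $\Gamma$ lies between them.

**Lemma 9.** *Let $\beta=(\eta/(40(r+1)))^{r+1}$. For large $n$ and every deterministic symmetric $g\ge0$,*

$$\mathbb E\sum_{\substack{\{A,B\}\text{ merged at}\\(\tau,t),\ t\le T}}g(A,B)\ \ge\ \beta\,T(k^2q)^h\ \mathbb E\sum_{\{A,B\}\text{ available}}g(A,B).$$

It is essential that $\beta$ does not depend on $k$ or $K$.

*Proof.* Let $\{A,B\}$ be available. Consider sets $F$ of $h$ triples $ij|l\in H_0$ with $i\in A$, $j\in B$ and $l\notin A\cup B$. Call $F$ *spread* if $k=1$, or if each part of $A$ is joined to each part of $B$ by at most $r$ of these triples.

*There are many spread sets.* For $k\ge2$, at least two of the four pairs of parts have equal sides. One is the pair of first parts. If a second part also has that side, pair it with the first part of the other block. Otherwise, pair the two second parts.

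Each of these two pairs is joined by at least $(k/6)^2(\eta n-2k)\ge m:=\lceil\eta k^2n/40\rceil$ eligible triples. Choosing one triple for the first pair and $h-1\le r$ for the second gives at least $m\binom m{h-1}\ge(m/h)^h$ spread sets. For $k=1$ there are at least $\binom mh\ge(m/h)^h$. In both cases,

$$p^h\cdot\#\{\text{spread }F\}\ge\beta(k^2q)^h.\tag{7}$$

*Inserting a spread set does not change the run up to $(\tau,T)$.* The insertion changes no entry inside a cluster of $\mathcal P_{(\tau,T)}$, and it increases entries only between $A$ and $B$. By Lemma 7, a first difference would be a merge of some $A'\subseteq A$ with some $B'\subseteq B$. No triple of $\omega$ meets both $A$ and $B$, so the new similarity of $A'$ and $B'$ comes from $F$ alone.

Suppose this merge happens in a round $k'<k$. By regularity, $|A'|,|B'|\in\{k',2k'\}$. If both sizes are $k'$, each set lies within one part, and their similarity is at most $2r/k'^2$ because $F$ is spread. Otherwise it is at most $2(r+1)/(2k'^2)\le2r/k'^2$. The merge must therefore occur at the last level $2r/k'^2$ of that round, at a time in $[0,t^*]$. Availability excludes this.

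In round $k$, we have $A'=A$ and $B'=B$, with similarity $\tau$. Their clock does not ring in $[0,T]$. So there is no first difference.

*Conclusion.* Fix $t\le T$, and let $\omega[A,B]$ be the set of observed triples that meet both $A$ and $B$. For fixed sets $A,B,F$, identity (3) and the previous step give

$$\mathbb P\big(A,B\in\mathcal P_{(\tau,t)},\ \omega[A,B]=F\big)\ge p^h\,\mathbb P\big(\{A,B\}\text{ available},\ F\text{ spread}\big).$$

The events on the left are disjoint for distinct $F$, and each implies $s(A,B)=\tau$. Sum over $F$ using (7), multiply by $g(A,B)$, sum over $\{A,B\}$, and apply (4). ∎

### C.4 Clusters Double and Mix

Call an object *lost in round $k$* if, at the start or at any instant of that round, its cluster is neither a $k$-block nor a $2k$-block.

**Lemma 10.** *For every round $k\le K$, the expected number of objects outside $k$-blocks at its start is $o(n)$. So is the expected number of objects lost in it.*

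*Proof.* The first claim is trivial for $k=1$. Assume it for $k$. We prove the second claim for $k$ and the first for $2k$.

Call a merge in round $k$ *premature* if its two sizes are $(k,2k)$ or $(2k,2k)$. At level $2r/k^2$, such a merge needs at least $2r\ge r+1$ joining triples. By (4) and Lemma 8, the expected number at this level is $O(t^*n^2q^{r+1})=o(n)$.

At a higher level, a premature merge needs at least $2r+1\ge r+2$ joining triples. Its level is a multiple of $1/(4k^2)$ and is bounded on $\mathcal G$, so only $O(1)$ levels matter. At each of them, the expected number of premature merges up to time $3\log n$ is $O(n^2q^{r+2}\log n)=o(n)$.

For later times, let $Y_t$ be the number of pairs tied at that level at time $t$. Merges occur at rate $Y_t$. Each reduces $Y_t$ by at least one, because $A\cup B$ is tied with $C$ only if both $A$ and $B$ were. Hence $\mathbb EY_t\le n^2e^{-t}$, and the expected number of merges after time $3\log n$ is at most $1/n$.

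Consider the cluster of a lost object at the end of the round. Either it contains an object that was outside $k$-blocks at the start, or it is a union of at least three $k$-blocks. In the second case it contains a premature merge. On $\mathcal G$ the cluster has fewer than $M$ objects, so the expected number of lost objects is $o(n)$.

It remains to bound the number of $k$-blocks that survive the round. Apply Lemma 9 with $h=r$, $T=t^*$ and $g=1$. There are fewer than $n$ merges, so

$$\mathbb E\,\#\{\text{available pairs}\}\le\frac{n}{\beta t^*q^r}=o(n^2).$$

Also $\mathbb E|\Gamma|=o(n^2)$ by (6). If $X$ survivors have a class, they form at least $X^2/4-X/2$ pairs of equal class. At most $|\Gamma|$ of these pairs are unavailable. Thus $\mathbb EX=o(n)$.

By (5), the survivors cover at most $6\eta n+o(n)$ objects in expectation. Rounds and blocks do not depend on $\eta$, and $\eta$ can be arbitrarily small. So they cover $o(n)$ objects. Every object that is neither lost nor in a survivor ends the round in a $2k$-block. ∎

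For a round $k$, put $N=n/k$ and

$$v_k=\frac1{N^2}\,\mathbb E\sum_{\{A,B\}}\|\phi_A-\phi_B\|^2.$$

The sum is over pairs of $k$-blocks of the same class at the start of round $k$. By Lemma 6(iii), each term is at most 2.

**Lemma 11.** *For every $\eta$, the constant $K$ can be chosen so that, for all large $n$, some $k\in\{2,4,\dots,K\}$ has $v_k\le\eta^2$.*

*Proof.* Take $h=r$ if $\lambda=0$, and $h=r+1$ if $\lambda>0$. In both cases $nq^{h+1}\to0$. Fix $\theta>0$. In round $k\ge2$, use

$$\tau=\frac{2h}{k^2},\qquad T=\frac{\theta}{N(k^2q)^h}.$$

If $h=r$, then $T=O((t^*)^2)\le t^*$ for large $n$, as Lemma 9 requires.

We first show that few pairs become unavailable. A $k$-block can disappear by $(\tau,T)$ in three ways.

1. It merges with a cluster that is not a $k$-block. Its objects are then lost, so this affects $o(n)$ blocks in expectation.
2. It merges with a $k$-block at a level above $\tau$. The two were then joined by at least $h+1$ triples at the start of the round. By Lemma 8, this affects $O(n^2q^{h+1})=o(n)$ blocks in expectation.
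3. It merges with a $k$-block at level $\tau$. By (4) and Lemma 8, the expected number of such blocks is at most $T\big(N^2(k^2q)^h+O(nq^h)\big)=\theta N+O(1)$.

Each disappearing block belongs to at most $N$ pairs.

Next, $k^2T=\theta k^{3-2h}/(nq^h)$. This tends to zero if $\lambda=0$. If $\lambda>0$, then $h\ge2$, and it is at most $\theta/\lambda+o(1)$. By (6), $\mathbb E|\Gamma|\le(C\theta+o(1))N^2$, where $C$ depends only on $\lambda$. Therefore

$$\mathbb E\sum_{\{A,B\}\text{ available}}\|\phi_A-\phi_B\|^2\ge N^2\big(v_k-2(1+C)\theta-o(1)\big).\tag{8}$$

Now consider the potential

$$\Phi(\mathcal P)=\frac1n\sum_{A\in\mathcal P}|A|\,\|\phi_A\|^2\in[0,1].$$

By convexity, no merge increases it. A merge of two clusters $A,B$ of size $k$ decreases it by exactly $\|\phi_A-\phi_B\|^2/(2N)$. Apply Lemma 9 with $g$ equal to this quantity for sets of size $k$, and zero otherwise. By (8), the expected decrease in round $k$ is at least

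$$\frac{\beta\theta}{2}\big(v_k-2(1+C)\theta-o(1)\big).$$

The total decrease over the $J$ rounds $k=2,4,\dots,K$ is at most 1. Hence

$$\min_k v_k\le2(1+C)\theta+\frac{2}{\beta\theta J}+o(1).$$

Neither $C$ nor $\beta$ depends on $\theta$ or $J$. Choose $\theta$ small and then $J$ large. ∎

### C.5 From Mixing to Revenue

*Proof of Theorem 3.* Fix $\eta$, and take $K$ and $k$ from Lemma 11. Constants in $O(\cdot)$ are now absolute.

Let $L_c$ be the union of the $k$-blocks of class $c$ at the start of round $k$. Put $a=|L_1|/n$, $b=|L_2|/n$ and $\psi_c=\phi_{L_c}$, with $\psi_c=0$ for an empty class. Define the error

$$\Delta=(1-a-b)+\frac Kn+\frac1N\sum_{c=1}^2\ \sum_{k\text{-blocks }A\subseteq L_c}\|\phi_A-\psi_c\|.$$

If class $c$ has $N_c$ blocks, Cauchy–Schwarz gives

$$\Big(\sum_A\|\phi_A-\psi_c\|\Big)^2\le N_c\sum_A\|\phi_A-\psi_c\|^2=\sum_{\{A,B\}}\|\phi_A-\phi_B\|^2,$$

with all sums taken within the class. So the last term of $\Delta$ has mean at most $\sqrt{2v_k}$. Together with (5) and Lemma 10, this yields

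$$\mathbb E\Delta\le8\eta+o(1).\tag{9}$$

Let $R=Trev(\widehat H,\mathcal T_0)/n^4=n^{-3}\sum_ed_{\widehat H}(e)$. Triples that leave $L_1\cup L_2$ or meet a block twice contribute $O(\Delta)$ to $R$ in absolute value.

The blocks are nodes of $\widehat H$. So for three distinct blocks, $\widehat H$ resolves all $k^3$ transversal triples in the same way, say as $AB|C$. Their values $d_{\widehat H}$ sum to

$$k^3\big(2\langle\phi_A,\phi_B\rangle-\langle\phi_A,\phi_C\rangle-\langle\phi_B,\phi_C\rangle\big).$$

Replace each block vector by the mean $\psi_c$ of its class. All vectors have norm at most 1, so the absolute errors sum to $O(\Delta n^3)$. The expression then vanishes for three blocks of one class. Thus

$$\Big|\sum_{e\subseteq L_c}d_{\widehat H}(e)\Big|=O(\Delta n^3),\qquad c=1,2.\tag{10}$$

*Part (a).* After the replacement, a triple with two objects in $L_1$ and one in $L_2$ has one of the two values

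$$2\|\psi_1\|^2-2\langle\psi_1,\psi_2\rangle\qquad\text{or}\qquad\langle\psi_1,\psi_2\rangle-\|\psi_1\|^2.$$

The first is at most $2(1-2a/3)$ by Lemma 6(iii). The second is at most $\|\psi_1\|-\|\psi_1\|^2\le1/4$, so it obeys the same bound. There are at most $a^2bn^3/2$ such triples. Adding the symmetric case and using $a+b\le1$,

$$R\le ab\Big(a+b-\tfrac23(a^2+b^2)\Big)+O(\Delta)\le\tfrac16+O(\Delta).\tag{11}$$

By Lemma 6(i), no triple earns more in $\widehat H$ than in $H_0$. Counting only the losses within $L_1$ and $L_2$, Lemma 6(ii) and (10) give

$$\frac{OPT}{n^4}-R\ge\frac{a^4+b^4}{12}-O(\Delta)\ge\frac1{96}-O(\Delta).$$

With (11), this gives $R\le16(OPT/n^4-R)+O(\Delta)$. Since $OPT\ge n^4/24$, we obtain $\rho\le16/17+O(\Delta)$. The claim follows from (9) and Markov's inequality, because $\eta$ is arbitrary.

*Part (b).* For a caterpillar, $|S_2|=1$, so $b\le6/n$ by (5). Then (10) gives $|R|=O(\Delta)$, and we conclude in the same way.

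*Part (c).* Here $S_1,S_2$ are the two halves. No triple joins them, so every cluster formed at a positive level lies within one half. In particular $L_c\subseteq S_c$. By (10), triples inside a half contribute $O(\Delta)$ to $R$ in absolute value.

By Dasgupta's identity, the values $d_{H_0}$ of the triples that meet both halves sum to

$$n\sum_{c=1}^2\ \sum_{\{i,j\}\subseteq S_c}\kappa_{ij}=\big(\tfrac16+o(1)\big)n^3.\tag{12}$$

We show that $\widehat H$ resolves almost all of these correctly. Within a half, $s^0_{ij}\ge n/2$ by (2). Let $X,Y$ be disjoint subsets of one half, each with at least $\eta n$ objects. Their total similarity has mean at least $\eta^2pn^3/2$. It is a sum of independent terms bounded by 2, with variance at most $pn^3$. By Bernstein's inequality, it is non-positive with probability at most $\exp(-c_\eta pn^3)$, where $c_\eta>0$. There are at most $3^n$ choices of $X,Y$, and $pn^2\to\infty$. So, with probability tending to one, all these totals are positive.

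Once the positive levels are exhausted, all similarities between clusters are non-positive. The clusters of a half then cannot be divided into two groups that each cover at least $\eta n$ objects. Since $\eta\le1/6$, one cluster contains all but at most $\eta n$ objects of that half. Hence all but $O(\eta n^3)$ of the triples in (12) are resolved correctly. With probability tending to one, $|R-1/6|=O(\Delta+\eta)$. This proves the convergence.

Finally, (12) shows that $OPT$ equals $(1/6+o(1))n^4$ plus the optimal revenues of the two halves. For the complete binary tree, this recursion gives $OPT/n^4\to\frac16\cdot\frac87$, so $\rho\to7/8$. A caterpillar on $n$ objects has $OPT=2\sum_{i<j<l}(l-j)\sim n^4/12$. Two caterpillars under the root therefore give $OPT/n^4\to\frac16+\frac1{96}$, so $\rho\to16/17$. ∎

*Proof of Corollary 4.* Since $\rho\le1$, Theorem 3(a) gives $\limsup\mathbb E\rho\le16/17$ along every sequence that satisfies its hypotheses. Hence there is an absolute constant $C_0$ such that $\mathbb E\rho\le0.95$ for all $H_0$ whenever $n\ge C_0$ and $C_0n^{-2}\le p\le n^{-3/2}$. Otherwise, we could extract a sequence contradicting the theorem with $\gamma=1/2$. The same argument covers $n^{-3/2}\le p\le n^{-1-\gamma}$ once $n$ is large in terms of $\gamma$.

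Now let $p\le C_0n^{-2}$, and let $Z$ be the set of objects in no observed triple. For large $n$, we have $\mathbb E|Z|\ge e^{-C_0}n$. Given $\omega$, the rows of $s$ indexed by $Z$ are zero, so the law of $\widehat H$ is invariant under permutations of $Z$. Each triple $e\subseteq Z$ is therefore resolved uniformly, and $d_{\widehat H}(e)$ has conditional mean zero. Lemma 6 and Jensen's inequality give

$$OPT-\mathbb E\,Trev(\widehat H,\mathcal T_0)\ge\frac{e^{-4C_0}n^4-8n^3}{12}.$$

Since $OPT\le n^4/3$, the claim holds with $\epsilon_0=\min\{0.05,\ e^{-4C_0}/5\}$. ∎
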